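\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\range}{range}

\title{The Complexity of Kriging from Simulations:\\
Optimality of Multilevel Physics-Information-Aided Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much simulation work and how many measurements are needed to
reconstruct a random field whose law is accessible only through a simulator.
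Suppose that the field has $n$-widths of order $n^{-p}$, that a run with mesh
size $h$ costs $h^{-\gamma}$, and that the discretization error has widths of
order $h^\beta n^{-q}$. Up to logarithmic factors, pointwise accuracy $\eps$ at a
fixed confidence level takes $\eps^{-1/p}(1+\tau^2/\eps^2)$ measurements of noise
variance $\tau^2$ and work $\eps^{-\kappa}$, where
$\kappa=\frac\gamma\beta+\frac1p\max\{1-\frac{q\gamma}\beta,\frac\gamma{2\beta}\}$.
The lower bounds hold for all adaptive randomized procedures that leave most of
the domain unmeasured. Both bounds are attained at once by the multilevel
physics-information-aided Kriging (PhIK) of Yang, Tartakovsky and Tartakovsky,
with its maximum-variance active learning. Only second moments are assumed. The
exponent $\kappa$ can be far below the Monte Carlo value $2$, even though the
covariance estimator of multilevel PhIK is inconsistent. The key step bounds the
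true error by the reported standard deviation, uniformly over all designs chosen
from the ensemble. We also determine the complexity for the spatially averaged
error.
\end{abstract}

\section{Introduction}

Kriging, or Gaussian process regression (GPR), predicts a field from a few
measurements and attaches a standard deviation to each predicted
value~\cite{RW}. It needs a mean and a covariance function. Sparse data say
little about these functions, but in many physical problems a stochastic
simulator can supply them, as it does in the ensemble Kalman
filter~\cite{Evensen}. The user then pays for two resources, measurements and
simulations.

Yang, Tartakovsky and Tartakovsky~\cite{YTT} designed
\emph{physics-information-aided Kriging} (PhIK) to save on both. To save
simulations, they follow multilevel Monte Carlo (MLMC)~\cite{Giles}: they sample
the differences between successive resolutions and add the sample covariances of
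these differences. To save measurements, they observe the field where the
resulting posterior variance is largest. They prove that the prediction inherits
the linear constraints of the model, and they study its accuracy by experiment.
This leaves open how many runs and measurements a given accuracy takes, whether
the reported variance can be trusted, and whether another method could do better.

The usual approach to such questions is to bound the error of the estimated
moments. It has been carried out for ensemble Kalman updates~\cite{AS}, for
multilevel filters and covariance estimators~\cite{HLT,HHKS,Maurais}, and
recently for multifidelity proper orthogonal decomposition~\cite{AW}. At best it
gives the Monte Carlo cost $\eps^{-2}$. For multilevel PhIK it fails altogether.
The covariance estimator is called unbiased in~\cite[Section~2.3]{YTT}, but
sampling the levels independently does not make them uncorrelated. If the fine
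model is $u_2=2u_1$, the estimator converges to $2\cov(u_1)$, whereas
$\cov(u_2)=4\cov(u_1)$. Two more difficulties arise. The measurement locations
depend on the same ensemble as the Kriging weights, and the fine levels may have
far fewer runs than there are measurements.

In this work we prove that multilevel PhIK is nevertheless optimal. The
covariance does not have to be accurate. It is enough that the Kriging weights
nearly reproduce each level difference, and the number of runs this takes
depends on how well the difference can be approximated in low dimension. We
obtain an error bound in terms of the reported standard deviation for arbitrary
square-integrable models (Theorem~\ref{thm:bar}), and a bound on the number of
active learning steps (Theorem~\ref{thm:active}). Our main results are the
complexity bound that follows (Theorem~\ref{thm:upper}) and a matching lower
bound (Theorem~\ref{thm:lower}). The lower bound also covers nonlinear methods
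and methods that choose the simulator's inputs, such as sparse grids and Bayesian
inversion. To our knowledge, neither bound was known, even for Gaussian fields.

Section~\ref{sec:method} describes the method and states the results.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.
The proofs are in the appendices.

\section{Methodology}\label{sec:method}

We first fix the GPR notation and bound the error of multilevel PhIK. We then
turn to active learning and to the complexity of the reconstruction problem.

\subsection{GPR framework}

Let $D$ be a set of $Q\ge2$ locations, such as a grid in space or space-time.
Fields are vectors in $\R^D$, and $e_x$ is the unit vector at $x$. The unknown
field is a realization of a random field $u$. We observe
$y_i=u(x_i)+\eta_i$ at $X=(x_1,\dots,x_N)\in D^N$, with repetitions allowed. The
errors $\eta_i$ are centered, have variance at most $\tau^2$, and are independent
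of each other and of everything else. The case $\tau=0$ is included.

Take a mean $\hat\mu$, a positive semidefinite covariance $\hat K$, and a
regularization parameter $\alpha>0$. Put $\mathbf C=(\hat K(x_i,x_j))_{i,j}$,
$c_x=(\hat K(x_i,x))_i$ and $w_x=(\mathbf C+\alpha I)^{-1}c_x$. The prediction
and the reported variance are
\begin{equation}\label{eq:krig}
\hat y(x)=\hat\mu(x)+\sum_{i=1}^N w_{x,i}\bigl(y_i-\hat\mu(x_i)\bigr),\qquad
\hat s^2(x)=\hat K(x,x)-c_x^\T w_x .
\end{equation}
With $a_x=e_x-\sum_iw_{x,i}e_{x_i}$, direct expansion gives
\begin{equation}\label{eq:id}
u(x)-\hat y(x)=a_x^\T(u-\hat\mu)-w_x^\T\eta,\qquad
\hat s^2(x)=a_x^\T\hat Ka_x+\alpha\|w_x\|_2^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:l1}
\|a_x\|_1\le1+\sqrt N\|w_x\|_2\le1+\sqrt{N/\alpha}\,\hat s(x).
\end{equation}

All random fields are assumed to have finite second moments. The average
Kolmogorov widths of a random field $v$ are
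\[
d_n(v)=\min_{\dim V\le n}\bigl(\E\,\dist_\infty(v,V)^2\bigr)^{1/2},\qquad n\ge0,
\]
where $V$ ranges over linear subspaces of $\R^D$ and the distance is taken in the
maximum norm. Thus $d_0(v)^2=\E\|v\|_\infty^2$ and
$d_{n+n'}(v+v')\le d_n(v)+d_{n'}(v')$. If $v$ solves a parametric equation, then
$d_n(v)$ is at most the usual Kolmogorov width of the set of solutions.

\subsection{PhIK with multilevel statistics}

Let $u_1,\dots,u_L$ be simulation models defined on the same probability space
as $u$. Put $\bar u_1=u_1$ and $\bar u_l=u_l-u_{l-1}$. For each $l$ we draw $M_l$
independent copies $\bar Y_l^m$ of $\bar u_l$. This \emph{ensemble} is
independent of the unknown field. Multilevel PhIK~\cite{YTT} is
Eq.~\eqref{eq:krig} with $\hat\mu=\sum_l\hat\mu_l$ and $\hat K=\sum_l\hat K_l$,
where
\begin{equation}\label{eq:ml}
\hat\mu_l=\frac1{M_l}\sum_{m=1}^{M_l}\bar Y_l^m,\qquad
\hat K_l=\frac1{M_l-1}\sum_{m=1}^{M_l}
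(\bar Y_l^m-\hat\mu_l)(\bar Y_l^m-\hat\mu_l)^\T .
\end{equation}
The prediction lies in the affine space
\begin{equation}\label{eq:space}
\mathcal M=\hat\mu+\range\hat K=\sum_{l=1}^L\aff(\bar Y_l^1,\dots,\bar Y_l^{M_l}).
\end{equation}
It therefore satisfies every deterministic linear constraint shared by the
models~\cite[Theorem~2.4]{YTT}.

Fix $0<\delta<1$ and integers $n_1,\dots,n_L\ge1$. These integers enter only the
analysis. Define
\begin{equation}\label{eq:rho}
\theta=\frac\delta{10L},\qquad
\rho=\frac3\theta\Bigl(d_0(u-u_L)+\sum_{l=1}^L\frac{d_{n_l}(\bar u_l)}{\sqrt{n_l}}\Bigr).
\end{equation}

\begin{thm}\label{thm:bar}
Assume that $M_l\ge64\,n_l\theta^{-1}\log(Q/\theta)$ for every $l$. With
probability at least $1-0.2\delta$, the ensemble has the following property. For
all $N$, all $X\in D^N$, all positive $\alpha\ge\tau^2$ and all $x\in D$,
\begin{equation}\label{eq:bar}
\PP\Bigl(|u(x)-\hat y(x)|>
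\Bigl(\frac{5L}{\sqrt\delta}+\rho\sqrt{\frac N\alpha}\Bigr)\hat s(x)+\rho
\;\Big|\;\text{ensemble}\Bigr)\le0.7\delta .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:bar}.

Because the bound holds for all designs at once, $X$ and $\alpha$ may be chosen by
any rule that looks at the ensemble. It also says how much regularization is
enough. Once $\alpha\ge N\rho^2$, the error is controlled by a known multiple of
$\hat s(x)$ plus the floor $\rho$. The condition number of $\mathbf C$ does not
appear, and $M_l$ may be much smaller than $N$.

\subsection{Active learning}

Algorithm~\ref{alg} is the selection rule of~\cite[Algorithm~1]{YTT}, started
from the empty design and stopped at a tolerance.

\begin{algorithm}[h]
\caption{Maximum-variance active learning with tolerance $\sigma>0$}\label{alg}
\begin{algorithmic}[1]
\State Form $\hat\mu$ and $\hat K$ by Eq.~\eqref{eq:ml}. Set
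$\alpha=\max(\sigma^2,\tau^2)$, and let $X$ be empty.
\While{$\max_x\hat s(x)>\sigma$}
\State Append a maximizer of $\hat s$ to $X$ and update $\hat s$.
\EndWhile
\State Measure the field at $X$ and return $\hat y$ and $\hat s$.
\end{algorithmic}
\end{algorithm}

We call a procedure \emph{$(\eps,\delta)$-accurate} if
$\PP(|u(x)-\hat y(x)|>\eps)\le\delta$ for every $x\in D$, the probability being
taken over all sources of randomness.

\begin{thm}\label{thm:active}
Under the assumption of Theorem~\ref{thm:bar}, put
\[
n=\sum_ln_l,\qquad B^2=\frac2\theta\sum_ld_0(\bar u_l)^2,\qquad
\Gamma=10+8\log(1+B^2/\sigma^2),
\]
and suppose that $\rho\sqrt{n\Gamma}\le\sigma$. With probability at least
$1-0.3\delta$, Algorithm~\ref{alg} stops with
\[
N\le n\,\Gamma\max(1,\tau^2/\sigma^2),
\]
and Eq.~\eqref{eq:bar} holds with $\rho\sqrt{N/\alpha}\le1$. Consequently, the
algorithm is $(7L\sigma/\sqrt\delta,\,\delta)$-accurate.
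\end{thm}

The proof is in Appendix~\ref{app:active}. Neither theorem assumes a convergence
rate, so both apply to any collection of models of different fidelity.

\subsection{Complexity of the reconstruction problem}

Suppose now that the simulator produces $u_h(\cdot\,;\omega)$ for any mesh size
$h\in(0,1]$ and any input $\omega$, at cost $h^{-\gamma}$. Fix
$p,\beta,\gamma>0$ and $0\le q\le p$. We consider the models that satisfy
\begin{equation}\label{eq:A}
d_n(u)\le(n+1)^{-p},\qquad d_n(u-u_h)\le h^\beta(n+1)^{-q}
\qquad(n\ge0,\ 0<h\le1).
\end{equation}
Constant factors can be removed by scaling. For $q=0$ the second condition is
just a strong convergence rate, as in MLMC. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac\gamma\beta+\frac1p\max\Bigl\{1-\frac{q\gamma}\beta,\ \frac\gamma{2\beta}\Bigr\}.
\end{equation}
Below, $c$, $C$ and the meaning of ``small $\eps$'' depend only on
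$p,q,\beta,\gamma,\delta$. The notation $\widetilde O$ also hides powers of
$\log(Q/\eps)$.

We use dyadic meshes $h_l=2^{1-l}h_1$ with $u_l=u_{h_l}$, and we spend about the
same work on each level:
\begin{equation}\label{eq:alloc}
M_l=\bigl\lceil128\,\theta^{-1}\log(Q/\theta)\,(h_l/h_L)^\gamma\bigr\rceil,\qquad
\sigma=\frac{\eps\sqrt\delta}{7L}.
\end{equation}

\begin{thm}\label{thm:upper}
For small $\eps$ there are mesh sizes $h_1\ge h_L$, both powers of $1/2$, with
the following property. On every model satisfying Eq.~\eqref{eq:A},
Algorithm~\ref{alg} with the parameters~\eqref{eq:alloc} is
$(\eps,\delta)$-accurate, its simulation work is $\widetilde O(\eps^{-\kappa})$,
and with probability at least $1-\delta$ it takes
\[
N=\widetilde O\bigl(\eps^{-1/p}(1+\tau^2/\eps^2)\bigr)
\]
measurements. It remains $(\eps,\delta)$-accurate if it is cut off at this value
of $N$.
\end{thm}

For the lower bound, a \emph{procedure} may know $D$, $\tau$, the exponents, and
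the law of the input $\omega$. It may run the simulator at any $(h,\omega)$ and
measure the unknown field at any location. It may do so in any order, adaptively
and at random, and it may return any function of what it has seen. It never
exceeds $N$ measurements or total work $W$.

\begin{thm}\label{thm:lower}
Let the noise be $\mathcal N(0,\tau^2)$, let $\eps$ be small, and suppose that
$N\le Q/16$ and $\log Q\le1/\eps$. If a procedure is $(\eps,1/8)$-accurate on
every model satisfying Eq.~\eqref{eq:A}, then
\[
N\ge c\,\eps^{-1/p}(1+\tau^2/\eps^2),\qquad
W\ge c\,\bigl(\eps\sqrt{\log Q}\bigr)^{-\kappa}.
\]
The bound on $N$ holds even if the procedure is given the law of $u$.
\end{thm}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

Consider grids of size polynomial in $1/\eps$, of which only a small part can be
measured. There the two theorems determine both costs up to logarithms. PhIK
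needs essentially no more measurements than Kriging with the exact covariance
needs in the worst case, and extra measurements cannot reduce the order of the
work.

The two branches of Eq.~\eqref{eq:kappa} have different causes. The first is the
cost of $\eps^{-1/p}$ runs on the mesh $h^\beta=\eps^{1-q/p}$, which are needed to
find the relevant modes. The second is the cost of one run on the mesh
$h^\beta=\eps^{1+1/(2p)}$. This mesh is finer than the tolerance alone would
suggest, because extrapolation through $n$ modes can amplify a discretization
error by $\sqrt n$. Appendix~\ref{app:lower} proves each requirement separately.
A method confined to one mesh must meet both on that mesh, so its work exponent
is at least $\frac1p+\frac\gamma\beta(1+\frac1{2p})$, which exceeds $\kappa$.

The exponents $p$ and $q$ are rarely known, and the method does not need them.

\begin{corollary}\label{cor:tune}
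Let $\beta,\gamma,\tau,\eps,\delta$ and a measurement budget $N_{\max}$ be given.
There is a search over $(h_1,h_L)$ that uses simulations only and has the
following properties. If $d_0(u-u_h)\le h^\beta$ for all $h$, then for each $x$
the probability that it returns a predictor whose error at $x$ exceeds $\eps$ is
at most $\delta$. Suppose further that Eq.~\eqref{eq:A} holds, that $\eps$ is
small, and that $N_{\max}$ is at least the bound of Theorem~\ref{thm:upper} for
$(\eps/2,\delta/8)$. Then, with probability at least $1-\delta$, the search
returns a PhIK predictor with $N\le N_{\max}$ after work
$\widetilde O(\eps^{-\kappa})$.
\end{corollary}

The search and its analysis are in Appendix~\ref{app:tune}.

The amplification by $\sqrt n$ is the price of accuracy at every location. It
disappears if the error is averaged over $D$ and the design is randomized. Let
$\|f\|_\av^2=Q^{-1}\sum_xf(x)^2$, and let $\tilde d_n\le d_n$ be the widths in
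this norm. They depend only on the eigenvalues of the second moment operator.

\begin{thm}\label{thm:av}
Let $\tau=0$, $q\gamma\ne\beta$, and
$\kappa_0=\frac\gamma\beta+\frac1p\max\{1-\frac{q\gamma}\beta,0\}$. Consider the
models that satisfy Eq.~\eqref{eq:A} with $\tilde d_n$ in place of $d_n$. For
small $\eps$ and suitable meshes and sample sizes, a weighted least-squares fit
in the space~\eqref{eq:space}, at suitably drawn random locations, achieves
$\PP(\|u-\hat y\|_\av>\eps)\le\delta$ with
\[
N\le C\eps^{-1/p},\qquad W\le C\eps^{-\kappa_0}.
\]
If $\delta\le1/16$, every procedure with this guarantee and $N\le Q/16$ has
$N\ge c\eps^{-1/p}$ and $W\ge c\eps^{-\kappa_0}$.
\end{thm}

The proof is in Appendix~\ref{app:av}. These bounds contain no logarithms and do
not depend on $Q$.

\subsection{Discussion}

\subsubsection{Limitations}

Theorems~\ref{thm:bar}--\ref{thm:upper} bound the error at each location in
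probability, with constants that are polynomial in $1/\delta$. If $u$ and the
noise are Gaussian, they also bound the mean squared error given the ensemble,
because a Gaussian variable $Z$ with $\PP(|Z|>T)\le1/4$ has $\E Z^2\le2T^2$. The
reported $\hat s$ may overestimate the error. Any model discrepancy is part of
$d_0(u-u_L)$, so it is amplified in the same way as discretization error. The
lower bounds concern the whole class~\eqref{eq:A}, and a particular equation may
be easier.

\subsubsection{Computational cost}

The work $W$ counts simulator runs only. Once the runs are available on $D$,
Algorithm~\ref{alg} takes $O(QN(N+\sum_lM_l))$ arithmetic operations with
rank-one updates. This part can dominate when the simulator is cheap, and we make
no optimality claim about it.

\subsubsection{Connection with earlier work}

Wang, Kim and Kaelbling~\cite{WKK} analyze GPR with an empirical prior, using a
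single Gaussian ensemble that is larger than the number of observations.
Multilevel collocation, least squares, tensor approximation and Gaussian process
surrogates~\cite{TJWG,HNTW,BKP,STK} can beat the Monte Carlo rate by
approximating level differences. They approximate the map from inputs to outputs,
so they need access to the inputs and regularity or tensor structure in them.
PhIK sees only independent outputs, and the input of the unknown field is never
identified. The idea that a sum of covariances can stand in for unknown
cross-covariances is familiar from covariance intersection~\cite{JU}.

Several tools in our proofs are borrowed. Lemma~\ref{lem:main} combines Maurey's
sampling argument~\cite{Pisier} with a Vapnik--Chervonenkis (VC) bound. Related
arguments are used for restricted eigenvalues in~\cite{LM,Oliveira}. Here only
the part of the field outside an optimal subspace is sparsified, which yields the
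term $d_n/\sqrt n$ without a small-ball assumption. The determinant estimate in
Appendix~\ref{app:active} follows~\cite{SKKS,VKP}. Nearly orthogonal features
were used to exhibit square-root amplification in misspecified linear
models in~\cite{DKWY,LSW}. Lemma~\ref{lem:loo} uses the leave-one-out leverage
argument of~\cite{CLM,MR}, and the design in Theorem~\ref{thm:av} is that of
Dolbeault and Cohen~\cite{DC}.

\section{Examples}\label{sec:ex}

Both examples are analytical. The first verifies Eq.~\eqref{eq:A} for a flow
problem. The second shows what goes wrong if the bias in Eq.~\eqref{eq:ml} is
removed in the standard way.

\subsection{Darcy flow}

On the two-dimensional torus, let $u$ be the mean-zero solution of
\[
-\nabla\cdot(A\nabla u)=f,\qquad A=1+\sum_{j\ge1}\omega_j\psi_j .
\]
Let $\beta\ge1$ be an integer, let $f\in H^{\beta-1}$ have mean zero, and assume
that $\sum_jj^b\|\psi_j\|_{C^\beta}\le1/4$ for some $b>1$. The input $\omega$ may
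have any law on $[-1,1]^{\mathbb N}$, and this law need not be known. Let $u_h$ be
the Fourier--Galerkin solution with frequencies up to $1/h$, and let $D$ be any
finite subset of the torus.

We argue as in~\cite{CDS}, with constants that may depend on the data. For complex
inputs with $|\omega_j|\le2j^b$ we have $\|A-1\|_{C^\beta}\le1/2$. On this
polydisc $u$ and $u_h$ are holomorphic, and elliptic regularity gives
$\|u\|_{H^{\beta+1}}\le C$. C\'ea's lemma and duality give
$\|u-u_h\|_{L^2}\le Ch^{\beta+1}$. With $P_h$ the Fourier projection, the inverse
inequality yields
\[
\|u-u_h\|_\infty\le\|u-P_hu\|_\infty+Ch^{-1}\|P_hu-u_h\|_{L^2}\le Ch^\beta .
\]
By Cauchy's estimate, the Taylor coefficients of $u$ and of $h^{-\beta}(u-u_h)$
with multi-index $k$ are bounded by $C\prod_j(2j^b)^{-k_j}$. This family belongs
to $\ell^{1/(1+p)}$ for $0<p<b-1$. Keeping its $n$ largest terms leaves a sum of
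at most $C(n+1)^{-p}$. After scaling $f$, Eq.~\eqref{eq:A} therefore holds with
$q=p$.

Take $\beta=2$ and $b>5$, so that $p=q=4$ is allowed, and suppose that the solver
has nearly linear cost. Up to an arbitrarily small loss in the exponent, PhIK then
uses $\eps^{-1/4}$ noiseless measurements and work $\eps^{-9/8}$. A single solve
with accuracy $\eps$ costs about $\eps^{-1}$, and an MLMC estimate of the mean
alone costs about $\eps^{-2}$.

\subsection{The unbiased multilevel covariance}

Split $D$ into two parts, and identify a field that is constant on each part with
a vector in $\R^2$. Let $u_1=(\xi,0)$ and $u=u_2=(\xi,\xi)$ with
$\xi\sim\mathcal N(0,1)$, and let $\tau=0$. Let $m_1,m_2$ and $S_1,S_2$ be the
sample means and variances of $\xi$ on the two independently sampled levels, so
that $\hat\mu=(m_1,m_2)$. PhIK uses $\hat K=\mathrm{diag}(S_1,S_2)$. With two
samples per level and one measurement in each part, it recovers $u$ exactly as
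$\alpha\to0$.

The unbiased telescoping estimator~\cite{HLT} is instead
\[
\begin{pmatrix}S_1&0\\0&0\end{pmatrix}
+\left[\begin{pmatrix}S_2&S_2\\S_2&S_2\end{pmatrix}
-\begin{pmatrix}S_2&0\\0&0\end{pmatrix}\right],
\]
and its determinant is $S_2(S_1-S_2)$. The event $S_2\ge S_1$ has probability at
least $\PP(S_2\ge1)\PP(S_1\le1)\ge c_0$, for an absolute constant $c_0>0$. On this
event, setting the negative eigenvalue to zero leaves a matrix of rank one.
Whatever is measured, the prediction~\eqref{eq:krig} then lies on a line through
$\hat\mu$ whose direction depends only on $(S_1,S_2)$.

Gaussian sample means are independent of the sample variances. Given $(S_1,S_2)$,
the signed distance from $u$ to the line is therefore Gaussian, with variance at
least $1/\max(M_1,M_2)$. It follows that
\[
\PP(\|u-\hat y\|_\infty>\eps)\ge c_0\bigl(1-2\eps\sqrt{\max(M_1,M_2)}\bigr).
\]
With this estimator, a small failure probability requires order $\eps^{-2}$ runs.

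\section{Conclusion}\label{sec:concl}

We have determined, up to logarithms, the number of measurements and the
simulation work needed to reconstruct a random field from a hierarchy of
simulators. Multilevel PhIK with maximum-variance active learning attains both,
and its reported standard deviation controls its error. The work is governed by
the widths of the field and of the discretization error, and it can be much
smaller than the work of estimating the mean by sampling. Two questions remain
open: the exact logarithmic factors, and whether the same savings persist when
the update is repeated in time, as in a filter.

\appendix

\section{Proof of Theorem~\ref{thm:bar}}\label{app:bar}

We use the relative VC inequality~\cite{AST}. Let $P_M$ be the empirical measure
of $M$ independent samples from $P$. Let $\mathcal A$ be a (suitably measurable)
class of sets that picks out at most $\Pi$ subsets of any $2M$ points. Then
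\begin{equation}\label{eq:vc}
\PP\bigl(\exists A\in\mathcal A:\ P(A)-P_M(A)>\sqrt{\theta P(A)}\bigr)
\le4\,\Pi\,e^{-M\theta/4}.
\end{equation}
Outside this event, $P(A)\le2P_M(A)+\theta$ for all $A\in\mathcal A$.

Let $v$ be a random field with law $P$, and let $n\ge1$. Take a subspace $V$ that
attains $d=d_n(v)$. Write $v=v'+r$, where $v'$ is a measurably chosen nearest
point to $v$ in $V$. Then $\E\|r\|_\infty^2=d^2$.

\begin{lemma}\label{lem:main}
Let $0<\theta\le1/2$ and $M\ge64n\theta^{-1}\log(Q/\theta)$. Let $\hat\mu$ and
$\hat K$ be the sample mean and covariance of $M$ independent copies of $v$. With
probability at least $1-2\theta$, we have $P_M\|r\|_\infty^2\le d^2/\theta$ and,
for all $a\in\R^D$,
\[
P\Bigl\{v:\ |a^\T(v-\hat\mu)|>\sqrt{\frac{a^\T\hat Ka}\theta}
+\frac{3d}{\theta\sqrt n}\|a\|_1\Bigr\}\le5\theta .
\]
\end{lemma}

\begin{proof}
For $z\in D^n$, the affine functions of $(v',r(z_1),\dots,r(z_n))$ form a vector
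space of dimension at most $2n+1\le3n$. The sets on which they are positive
therefore have VC dimension at most $3n$. Let $\mathcal A$ be the union of these
classes over $z$. By Sauer's lemma, $\Pi\le Q^n(2eM/3n)^{3n}$.

Put $\Lambda=\log(Q/\theta)\ge\log4$ and $t=M\theta/n\ge64\Lambda>88$. Then
$3\log(2t)\le3t/16$, and
\[
\frac1n\log\frac{4\Pi e^{-M\theta/4}}\theta
\le\log\frac4\theta+\log Q+3\log\frac{2t}\theta-\frac t4
\le4\Lambda-\frac t{16}\le0 .
\]
By Eq.~\eqref{eq:vc} and Markov's inequality, with probability at least
$1-2\theta$ both
\[
P(A)\le2P_M(A)+\theta\quad(A\in\mathcal A)
\qquad\text{and}\qquad P_M\|r\|_\infty^2\le d^2/\theta
\]
hold. Fix such a sample, and fix $a\ne0$.

Draw $z_1,\dots,z_n$ independently from $D$ with probabilities
$|a(z)|/\|a\|_1$, and set
\[
\tilde a=\frac{\|a\|_1}n\sum_{i=1}^n\operatorname{sign}(a(z_i))\,e_{z_i}.
\]
This vector has mean $a$. For each fixed $r$, the mean of $((\tilde a-a)^\T r)^2$
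is at most $\|a\|_1^2\|r\|_\infty^2/n$. Integrating against $P+P_M$, we find a
realization of $\tilde a$ such that
\[
(P+P_M)\bigl((\tilde a-a)^\T r\bigr)^2\le\zeta^2,\qquad
\zeta^2=\frac{2\|a\|_1^2d^2}{n\theta}.
\]

Let $f=a^\T(v-\hat\mu)$ and $g=a^\T(v'-\hat\mu)+\tilde a^\T r$. Then $f-g$ has
norm at most $\zeta$ in both $L^2(P)$ and $L^2(P_M)$. Moreover
$P_Mf^2\le a^\T\hat Ka$. With $T=((a^\T\hat Ka)^{1/2}+\zeta)/\sqrt\theta$,
Chebyshev's inequality gives $P_M(|g|>T)\le\theta$. The sets $\{g>T\}$ and
$\{g<-T\}$ belong to $\mathcal A$, so $P(|g|>T)\le4\theta$. Also
$P(|f-g|>\zeta/\sqrt\theta)\le\theta$. Hence
$P(|f|>T+\zeta/\sqrt\theta)\le5\theta$, and the lemma follows because
$2\sqrt2\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bar}]
With probability at least $1-2L\theta=1-0.2\delta$, the conclusion of the lemma
holds on every level. Fix such an ensemble, and fix $X$, $\alpha$ and $x$. The
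vectors $a_x$ and $w_x$ are then deterministic. By Eq.~\eqref{eq:id},
\begin{equation}\label{eq:split}
u(x)-\hat y(x)=\sum_{l=1}^La_x^\T(\bar u_l-\hat\mu_l)+a_x^\T(u-u_L)-w_x^\T\eta .
\end{equation}
The lemma bounds each of the first $L$ terms, except with probability $5\theta$.
By Chebyshev's inequality, the last two terms are at most
$\|a_x\|_1d_0(u-u_L)/\sqrt\theta$ and $\sqrt{\alpha/\theta}\,\|w_x\|_2$ in
modulus, except with probability $\theta$ each. We take a union bound, which needs
no independence between levels. Except with probability
$(5L+2)\theta\le0.7\delta$, the moduli of the terms in Eq.~\eqref{eq:split} sum to
at most
\[
\frac1{\sqrt\theta}\Bigl(\sum_l(a_x^\T\hat K_la_x)^{1/2}+\sqrt\alpha\|w_x\|_2\Bigr)
+\rho\|a_x\|_1
\le\sqrt{\frac{L+1}\theta}\,\hat s(x)+\rho\|a_x\|_1 .
\]
The inequality is Cauchy--Schwarz combined with Eq.~\eqref{eq:id}. It remains to
use $\sqrt{(L+1)/\theta}\le5L/\sqrt\delta$ and Eq.~\eqref{eq:l1}.
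\end{proof}

\section{Proof of Theorem~\ref{thm:active}}\label{app:active}

\begin{proof}
We work on the event that, on every level, the conclusion of
Lemma~\ref{lem:main} holds and
$M_l^{-1}\sum_m\|\bar Y_l^m\|_\infty^2\le d_0(\bar u_l)^2/\theta$. Its probability
is at least $1-3L\theta=1-0.3\delta$.

Write $\hat K(x,x')=\phi(x)^\T\phi(x')$ with
\[
\phi(x)=\Bigl((M_l-1)^{-1/2}\bigl(\bar Y_l^m(x)-\hat\mu_l(x)\bigr)\Bigr)_{l,m}.
\]
Centering decreases sums of squares and $M_l/(M_l-1)\le2$, so
$\|\phi(x)\|_2\le B$. Split each $\bar Y_l^m$ as $v'+r$, as in
Appendix~\ref{app:bar}. As $x$ varies, the contributions of the parts $v'$ to
$\phi(x)$ stay in one subspace $U$ of dimension at most $n$. The contribution of
the parts $r$ has squared norm at most $\frac2\theta\sum_ld_{n_l}(\bar u_l)^2$. By
Eq.~\eqref{eq:rho},
$\sum_ld_{n_l}(\bar u_l)\le\theta\rho\sqrt n/3\le\theta\sigma/3$. Hence the
component of $\phi(x)$ orthogonal to $U$ has squared norm at most $\sigma^2/4$.

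Suppose that the algorithm has made $N$ steps, and let $\hat s_i$ be the standard
deviation after $i$ steps. Successive Schur complements and
$\sigma^2\le\alpha$ give
\[
\log\det(I+\mathbf C/\alpha)
=\sum_{i=1}^N\log\bigl(1+\hat s_{i-1}^2(x_i)/\alpha\bigr)
\ge\frac{N\sigma^2}{2\alpha}.
\]
The determinant also equals $\det(I+\alpha^{-1}\sum_i\phi(x_i)\phi(x_i)^\T)$. By
Fischer's inequality, it is at most the product of the determinants of the
diagonal blocks on $U$ and $U^\perp$. We use the arithmetic-geometric mean
inequality on the first block and $\log(1+t)\le t$ on the second:
\[
\log\det(I+\mathbf C/\alpha)
\le n\log\Bigl(1+\frac{NB^2}{n\alpha}\Bigr)+\frac{N\sigma^2}{4\alpha}.
\]
For $t=N\sigma^2/(n\alpha)$ the two bounds imply
\[
\frac t4\le\log(1+t)+\log(1+B^2/\sigma^2)
\le\frac t8+\frac54+\log(1+B^2/\sigma^2).
\]
Thus $t\le\Gamma$, which is the stated bound on $N$. It also gives
$\rho\sqrt{N/\alpha}\le\rho\sqrt{n\Gamma}/\sigma\le1$. At termination
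$\hat s\le\sigma$, and $\rho\le\sigma$, so the threshold in Eq.~\eqref{eq:bar} is
at most $7L\sigma/\sqrt\delta$. The total failure probability is at most
$0.3\delta+0.7\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\nu=\lceil(\eps^{-1}\log^4(1/\eps))^{1/p}\rceil$, and note that
\[
p\kappa=\max\bigl\{1+(p-q)\gamma/\beta,\ (p+\tfrac12)\gamma/\beta\bigr\}.
\]
Let $h_1$ and $h_L$ be the largest numbers in $\{1,1/2,1/4,\dots\}$ that satisfy,
respectively,
\[
h_1^\beta\le\nu^{q-p},\qquad h_L^{-\gamma}\ge2^{1+\gamma}\nu^{p\kappa}.
\]
Then $h_L^\beta\le\nu^{-p-1/2}$, $h_L\le h_1$, and $L\le C\log(1/\eps)$. The work
is at most
\[
\sum_l2M_lh_l^{-\gamma}\le CL^2\log(QL)\,\nu^{p\kappa}=\widetilde O(\eps^{-\kappa}).
\]
We apply Theorem~\ref{thm:active} with $n_l=2m_l$, where
\[
m_1=\nu,\qquad m_l=\lceil F(h_l)\rceil\quad(l\ge2),\qquad
F(h)=\bigl(h^\beta\nu^{p+1/2}\bigr)^{1/(q+1/2)} .
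\]

\emph{Sample sizes.} By Eq.~\eqref{eq:alloc}, it suffices to show that
$m_lh_l^{-\gamma}\le h_L^{-\gamma}$. For $l=1$ we have
$\nu h_1^{-\gamma}\le2^\gamma\nu^{p\kappa}$. The claim is clear if $m_l=1$. In the
remaining case $\nu^{-p-1/2}\le h_l^\beta\le\nu^{q-p}$ and $m_l\le2F(h_l)$. The
function $F(h)h^{-\gamma}$ is a multiple of a power of $h$, so it is largest at an
endpoint of this range. Its values there are $\nu^{(p+1/2)\gamma/\beta}$ and
$\nu^{1+(p-q)\gamma/\beta}$. Hence
$m_lh_l^{-\gamma}\le2\nu^{p\kappa}\le h_L^{-\gamma}$.

\emph{The condition on $\rho$.} Equation~\eqref{eq:A} and subadditivity give
\[
d_{n_1}(\bar u_1)\le\nu^{-p}+h_1^\beta\nu^{-q}\le2\nu^{-p},\qquad
d_{n_l}(\bar u_l)\le(1+2^\beta)h_l^\beta m_l^{-q}\quad(l\ge2).
\]
Every term $d_{n_l}(\bar u_l)/\sqrt{n_l}$ is therefore at most $C\nu^{-p-1/2}$.
Let $\rho'\ge\rho$ be defined by Eq.~\eqref{eq:rho} with $h_L^\beta$ in place of
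$d_0(u-u_L)$. Then $\rho'\le CL^2\nu^{-p-1/2}$. The numbers $F(h_l)$ are at most
$\nu$ and decrease geometrically, so $n\le C\nu$. Also $B^2\le CL$, whence
$\Gamma\le C\log(1/\eps)$. For small $\eps$,
\begin{equation}\label{eq:check}
\frac{\rho'\sqrt{n\Gamma}}\sigma
\le\frac{CL^3\sqrt{\log(1/\eps)}}{\eps\,\nu^p}
\le\frac C{\sqrt{\log(1/\eps)}}\le1 .
\end{equation}
Theorem~\ref{thm:active} now gives the accuracy and the bound on $N$. Cutting the
algorithm off at that bound affects only ensembles that were already counted as
failures.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $n=\lfloor(2\eps)^{-1/p}\rfloor$. Steps 1 and 2 use only that the average of
$\PP(|u(x)-\hat y(x)|>\eps)$ over $x\in D$ is at most $1/8$.

\emph{Step 1: measurements.} Partition $D$ into $n'=\min(n,Q)$ nonempty blocks of
size at most $2Q/n'$. Let $u=u_h$ equal $\pm2\eps$ on each block, with independent
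fair signs. Then $d_j(u)\le2\eps\le n^{-p}$ for $j<n$ and $d_j(u)=0$ for $j\ge n$,
so Eq.~\eqref{eq:A} holds. This model may be revealed to the procedure.

Let $N_x$ be the number of measurements in the block of $x$. The average of
$\E N_x$ over $x$ is at most $2N/n'$. On the event $N_x=0$ the output does not
depend on the sign of $u(x)$. The failure probability at $x$ is therefore at least
$\frac12\PP(N_x=0)$. Averaging gives $\frac18\ge\frac12(1-2N/n')$, that is,
$N\ge3n'/8$. Since $N\le Q/16$, we conclude that $n'=n$.

Let $\tau>0$. Let $P_\pm$ be the joint law of the transcript and the other signs,
given $u(x)=\pm2\eps$. By the chain rule, the two Kullback--Leibler divergences
between $P_+$ and $P_-$ sum to $16\eps^2\tau^{-2}\E N_x$. By Pinsker's inequality,
the total variation distance is at most $(2\eps/\tau)\sqrt{\E N_x}$. The failure
probability at $x$ is at least half of one minus this distance. Averaging and
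using Jensen's inequality, we get $\frac34\le(2\eps/\tau)\sqrt{2N/n}$. Thus
$N\ge\frac9{128}n\tau^2/\eps^2$, and the bound on $N$ follows.

\emph{Step 2: many runs on an intermediate mesh.} Let $1\le m\le n$ and
$h_*^\beta=2\eps m^q$. Let the input $\omega$ be uniform on $\{1,\dots,m\}$. Given
a table $(\xi_{x,\omega})$ of signs, set
\[
u(x;\omega)=2\eps\,\xi_{x,\omega},\qquad
u_h=u\quad(h<h_*),\qquad u_h=0\quad(h\ge h_*).
\]
We have $d_j(u)\le2\eps$ for $j<m$ and $d_j(u)=0$ for $j\ge m$. Since
$2\eps\le m^{-p}$ and $2\eps=h_*^\beta m^{-q}$, Eq.~\eqref{eq:A} holds.

Draw the table uniformly at random. In an auxiliary experiment, let the simulator
use this table, while the measured field is $2\eps\xi'$ for an independent uniform
sign vector $\xi'$. At most $Q/16$ locations are measured, so the failure
probability averaged over $x$ is at least $15/32$.

Now draw $\omega^*$ uniformly and independently, and replace column $\omega^*$ of
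the table by $\xi'$. This produces a genuine experiment, with a uniform random
table and an independent true input $\omega^*$. The two experiments give the same
output unless the auxiliary one runs the input $\omega^*$ with $h<h_*$. It makes
at most $Wh_*^\gamma$ runs with $h<h_*$, and they are independent of $\omega^*$.
Hence $\frac18\ge\frac{15}{32}-Wh_*^\gamma/m$, and
\begin{equation}\label{eq:step2}
W\ge\tfrac13\,m\,(2\eps m^q)^{-\gamma/\beta}.
\end{equation}
Taking $m=n$ gives the first branch of Eq.~\eqref{eq:kappa}.

\emph{Step 3: one run on a very fine mesh.} Define $k$ by
$k+1=\lfloor(2\eps\sqrt{6\log Q})^{-1/p}\rfloor$. Since $\log Q\le1/\eps$, for
small $\eps$ we have $k\ge1$ and $k\ge c(\eps\sqrt{\log Q})^{-1/p}$. There are
unit vectors $\varphi_x\in\R^k$, $x\in D$, with
\[
|\varphi_x^\T\varphi_z|\le2\sqrt{(\log Q)/k}\qquad(x\ne z).
\]
Indeed, for normalized random sign vectors, Hoeffding's inequality shows that each
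of the fewer than $Q^2/2$ pairs violates this with probability at most $2Q^{-2}$.

Let the input $\omega=(\xi,\zeta)\in\R^k\times\R$ be standard Gaussian, and put
$g(x)=2\eps\,\varphi_x^\T\xi$. For $z\in D$, define
$\xi^z=\xi+(\zeta-\varphi_z^\T\xi)\varphi_z$ and
\[
u^z(z)=g(z),\qquad u^z(x)=2\eps\,\varphi_x^\T\xi^z\quad(x\ne z).
\]
The vector $\xi^z$ is standard Gaussian and is independent of $g(z)$.

The field $u^z$ is linear in $\omega$, so its widths vanish from index $k+1$ on.
Its coordinates are $\mathcal N(0,4\eps^2)$. Any $Q$ standard Gaussian variables
satisfy $\E\max_xZ_x^2\le4\log(\sqrt2Q)\le6\log Q$, by Jensen's inequality and
$\E e^{Z^2/4}=\sqrt2$. Thus $d_0(u^z)\le(k+1)^{-p}$. The difference $u^z-g$ is the
scalar $\zeta-\varphi_z^\T\xi$ times a fixed field, so
\[
d_1(u^z-g)=0,\qquad d_0(u^z-g)\le4\eps\sqrt{2(\log Q)/k}=:h_*^\beta .
\]
Consequently the model $u=u^z$, with $u_h=u^z$ for $h<h_*$ and $u_h=g$ for
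$h\ge h_*$, satisfies Eq.~\eqref{eq:A}.

Suppose that $W\le h_*^{-\gamma}$. Then every run returns a realization of $g$.
Draw $z$ uniformly from $D$. In an auxiliary experiment, let the measured field be
$2\eps\,\varphi_x^\T\xi^z$ at every $x$, including $z$. Its transcript is
independent of the pair $(z,u^z(z))$. It therefore measures $z$ with probability
at most $1/16$. Its prediction at $z$ is within $\eps$ of
$u^z(z)\sim\mathcal N(0,4\eps^2)$ with probability at most $1/\sqrt{2\pi}<0.4$.

The genuine experiment gives the same output unless $z$ is measured. So, for some
$z$, the procedure fails at the location $z$ on the model $u^z$ with probability
at least $0.6-1/16>1/8$. This contradiction shows that
\[
W>h_*^{-\gamma}\ge c\bigl(\eps\sqrt{\log Q}\bigr)^{-(1+\frac1{2p})\gamma/\beta},
\]
which is the second branch of Eq.~\eqref{eq:kappa}.
\end{proof}

\section{Proof of Corollary~\ref{cor:tune}}\label{app:tune}

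\begin{proof}
Go through the pairs $(h_1,h_L)=(2^{-i},2^{-j})$, $0\le i\le j$, in order of
increasing $j$. For each pair, draw a new ensemble with the
parameters~\eqref{eq:alloc} for the target $(\eps/2,\delta/8)$. Run the loop of
Algorithm~\ref{alg}, which takes no measurements. Then draw
$\lceil32\delta^{-2}\log(2^{j+6}Q/\delta)\rceil$ new copies of $u_L$ as test runs.
Return the first predictor for which all of the following hold:
\begin{enumerate}
\item[(i)] the loop stops within $N_{\max}$ steps;
\item[(ii)] $\|a_x\|_1h_L^\beta\le\eps\sqrt\delta/8$ for every $x$;
\item[(iii)] for every $x$, at most a fraction $\delta/4$ of the test runs have
$|a_x^\T(u_L-\hat\mu)|>\eps/2$.
\end{enumerate}

By Hoeffding's inequality, all the fractions in (iii) are within $\delta/8$ of the
corresponding conditional probabilities, except with probability
$\sum_j(j+1)2^{-j-5}\delta=\delta/8$. Outside this event, a returned predictor has
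$|a_x^\T(u_L-\hat\mu)|>\eps/2$ on the unknown field with probability at most
$3\delta/8$. By (ii) and $\sqrt\alpha\|w_x\|_2\le\sigma\le\eps\sqrt\delta/16$,
each of the last two terms of Eq.~\eqref{eq:split} exceeds $\eps/4$ in modulus
with probability at most $\delta/4$. These probabilities sum to $\delta$, which
proves the first claim.

For the second claim, consider the pair chosen in Appendix~\ref{app:upper}. With
probability at least $1-\delta/8$, its ensemble lies in the event of
Appendix~\ref{app:active}, and then (i) holds. Equation~\eqref{eq:l1} gives
$\|a_x\|_1\le2\sqrt{n\Gamma}$. By Eq.~\eqref{eq:check},
$\|a_x\|_1h_L^\beta\le2\sigma$, which gives (ii). The proof of
Theorem~\ref{thm:bar} bounds the sum of the moduli in Eq.~\eqref{eq:split}, so
$|a_x^\T(u_L-\hat\mu)|>\eps/2$ has conditional probability at most $\delta/8$.
Hence (iii) holds outside the exceptional event above. The search thus stops no
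later than this pair, with probability at least $1-\delta/4$. By then it has tried
$O(\log^2(1/\eps))$ pairs, each at cost $\widetilde O(\eps^{-\kappa})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:av}}\label{app:av}

In this appendix, distances and inner products refer to $\|\cdot\|_\av$.

\begin{lemma}\label{lem:loo}
Let $v^0,\dots,v^M$ be independent copies of a random field $v$. For all $n\ge0$
and $\lambda>0$,
\[
\PP\bigl(\dist(v^0,\aff(v^1,\dots,v^M))^2>\lambda\bigr)
\le\frac{2(n+1)}{M+1}+\frac{2\tilde d_n(v)^2}\lambda .
\]
\end{lemma}

\begin{proof}
Append a coordinate $R>0$ to form $z^m=(v^m,R)$. Let
$S'=\sum_{m\ge1}z^m\otimes z^m$, $S=S'+z^0\otimes z^0$, and
$\ell=\langle z^0,(S'+\lambda I)^{-1}z^0\rangle$. The ridge regression identity
gives
\[
\lambda\ell=\min_{c\in\R^M}\Bigl(\Bigl\|z^0-\sum_mc_mz^m\Bigr\|^2+\lambda\|c\|_2^2\Bigr)
\ge\Delta_R,
\]
where $\Delta_R$ is the squared distance from $z^0$ to the span of
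$z^1,\dots,z^M$. By the Sherman--Morrison formula and exchangeability,
\[
\E\frac\ell{1+\ell}=\E\langle z^0,(S+\lambda I)^{-1}z^0\rangle
=\frac{\E\tr S(S+\lambda I)^{-1}}{M+1}
\le\frac{n+1}{M+1}+\frac{\tilde d_n(v)^2}\lambda .
\]
For the inequality, take an optimal subspace $V$. Bound $S(S+\lambda I)^{-1}$ by
$I$ on $V\oplus\R$ and by $S/\lambda$ on the orthogonal complement. If
$\Delta_R>\lambda$ then $\ell/(1+\ell)>1/2$, so Markov's inequality gives the
stated bound for $\PP(\Delta_R>\lambda)$. As $R\to\infty$, $\Delta_R$ increases to
the squared distance from $v^0$ to the affine hull.
\end{proof}

We also use~\cite[Theorem~1]{DC}. For every $m$-dimensional subspace $V$ of an
$L^2$ space, there is a random set of at most $C_1m$ points such that a weighted
least-squares fit $\tilde f\in V$ at these points satisfies
$\E\|f-\tilde f\|^2\le C_2\dist(f,V)^2$ for every $f\in L^2$. The constants $C_1$
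and $C_2$ are universal.

\begin{proof}[Proof of Theorem~\ref{thm:av}]
For an integer $\nu\ge1$, let $h_1$ and $h_L$ be the largest numbers in
$\{1,1/2,\dots\}$ with $h_1^\beta\le\nu^{q-p}$ and $h_L^\beta\le\nu^{-p}$. If
$q=0$ then $L=1$. Put $\pi_l=\frac14\min(l,L+1-l)^{-2}$, so that
$\sum_l\pi_l\le1$. Take $n_l=2m_l$ with
\[
m_1=\nu,\qquad
m_l=\bigl\lceil(h_l^\beta\nu^p\pi_l^{-3/2})^{1/q}\bigr\rceil\quad(l\ge2),\qquad
M_l=\Bigl\lceil\frac{16(n_l+1)}{\delta\pi_l}\Bigr\rceil .
\]
Subadditivity, used as in Appendix~\ref{app:upper}, gives
$\tilde d_{n_l}(\bar u_l)\le C\nu^{-p}\pi_l^{3/2}$. By Lemma~\ref{lem:loo},
$\bar u_l$ is within $C\nu^{-p}\pi_l$ of the affine hull of its samples, except
with probability $\delta\pi_l/4$. Also $\|u-u_L\|_\av\le C\nu^{-p}$, except with
probability $\delta/4$. By Eq.~\eqref{eq:space},
$\dist(u,\mathcal M)\le C\nu^{-p}$ with probability at least $1-\delta/2$.

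Apply the cited theorem with $V=\range\hat K$ and $f=u-\hat\mu$, and put
$\hat y=\hat\mu+\tilde f$. By Markov's inequality,
$\|u-\hat y\|_\av\le C\nu^{-p}$ with probability at least $1-\delta$. Some $\nu$
of order $\eps^{-1/p}$ therefore gives the required accuracy.

It remains to count. For $q=0$ we have $M_1\le C\nu$, and both bounds are
immediate. For $q>0$ we have $M_l\le C\pi_l^{-C}(h_l^\beta\nu^p)^{1/q}$. The last
factor is at most $\nu$ and decreases geometrically, so
$N\le C_1\sum_lM_l\le C\nu$. The sequence $(h_l^\beta\nu^p)^{1/q}h_l^{-\gamma}$ is
geometric, with ratio different from one because $q\gamma\ne\beta$. The factor
$\pi_l^{-C}$ is bounded by a polynomial in the distance from $l$ to either end of
$\{1,\dots,L\}$. The sum is thus dominated by its end terms:
\[
W\le C(\nu h_1^{-\gamma}+h_L^{-\gamma})\le C\eps^{-\kappa_0}.
\]

For the lower bounds, suppose that $\PP(\|u-\hat y\|_\av>\eps)\le1/16$. Then the
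average over $x$ of $\PP(|u(x)-\hat y(x)|>4\eps)$ is at most $1/8$. Since
$\tilde d_n\le d_n$, Steps 1 and 2 of Appendix~\ref{app:lower} apply with $4\eps$
in place of $\eps$. Step 1 bounds $N$. Equation~\eqref{eq:step2}, with $m=n$ and
with $m=1$, bounds $W$.
\end{proof}

\end{document}
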